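# Tight Step Complexity of Utility-Preserving Unlearning for Smooth Convex Losses and Well-Trained Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Utility-preserving unlearning lowers an unlearning loss while allowing each step to raise the retaining loss only by a tolerance. Zhou et al. (2025) posed this problem and stated an $O(1/T)$ rate for convex losses. We determine how far that rate can be improved. We assume smooth convex losses, exact gradients, unrestricted dimension, a bounded initial gradient, and a starting model that nearly minimizes the retaining loss. The tolerances may sum to $\delta$. The goal is error $\eta$ against the best nearby model that spends a small fixed fraction of $\delta$. In normalized units, the optimal number of steps is
$$\Theta\big(\delta^{-p}\log(1/\eta)+\eta^{-1/2}\big),$$
where $p=1$ if each tolerance is announced before its step and $p=1/2$ if only realized increases are charged. The lower bound holds for all randomized first-order algorithms, and a deterministic accelerated form of gradient surgery attains it. For a fixed budget, the optimal rate is therefore $\Theta(1/T^2)$. When the error and the budget shrink together, it is $\Theta(\log T/T)$ for announced tolerances and $\Theta(\log^2T/T^2)$ for realized ones.

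## 1 Introduction

Machine unlearning has to remove the influence of selected data without spoiling the rest of a trained model. Zhou et al. [1] express this tradeoff as a constraint on every update: the unlearning loss should fall, while the retaining loss may rise only by a tolerance. The sum of the tolerances acts as a budget for the whole run. Linearizing the constraint leads to unilateral gradient surgery, and for their implicit version of it they state an $O(1/T)$ rate on convex losses.

This leaves open whether the rate is the best possible, and how large a budget a given rate needs. Standard complexity theory settles neither question, because it judges only the output. Under a tolerance budget, exploration has a price. A long step may run into curvature that the algorithm has not yet seen, and stepping back does not refund the loss.

This paper answers both questions for smooth convex losses and a well-trained starting model (Assumption 3.1).

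1) We prove a lower bound for every randomized first-order algorithm. It has one term for the accuracy and one for the budget. The budget term contains an unavoidable logarithm, and its exponent depends on whether tolerances are announced before each step or charged after it.

2) We give a matching algorithm, *Accelerated Clipped Surgery*. It competes with the best nearby model that spends a small constant fraction of the budget. For any fixed budget, it improves the rate from $O(1/T)$ to $O(1/T^2)$.

3) We show that the assumption on the starting model is necessary up to a constant. If its retaining loss may exceed the minimum by four times the budget, no number of steps suffices, even in one dimension.

## 2 Background

We first recall the formulation of [1] and then explain why known accelerated methods do not determine its complexity. Appendix A gives a fuller comparison with earlier work.

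### 2.1 Utility-Preserving Unlearning

Let $\theta_0$ be the pre-trained model, $\ell_u$ the unlearning loss and $\ell_r$ the retaining loss. Problem (2) of [1] requires
$$\ell_r(\theta_{t+1})-\ell_r(\theta_t)\le\delta_t\tag{1}$$
at every step. In their notation, $\delta_t=\alpha_t\varepsilon_t$. Their Theorem 3.5 and Remark 3.6 concern convex losses and tolerances with bounded sum. They state an $O(1/T)$ error against the best model whose retaining loss exceeds $\ell_r(\theta_0)$ by $O(\sum_t\delta_t)$. Their algorithm enforces (1) approximately. We study algorithms that enforce it exactly.

### 2.2 Accelerated Methods

Suppose that only the output is constrained and that $\theta_0$ minimizes $\ell_r$. Competing with the other minimizers of $\ell_r$ is then simple bilevel optimization. In normalized units, error $\eta$ and final retaining excess $\delta$ take $\eta^{-1/2}+\delta^{-1/2}$ gradient evaluations, up to logarithms [2].

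**Does This Settle the Budgeted Problem?** It does not. The methods behind that bound may evaluate the model anywhere, and they do not control the accumulated increase of $\ell_r$. The accompanying lower bound ignores the trajectory and, as we show, is not tight here.

## 3 Optimal Utility-Preserving Unlearning

This section defines the budgeted problem, describes the hard instance and the algorithm, and then states the guarantees.

### 3.1 Budgeted Unlearning Problem

Fix $G,R,\delta,\eta>0$. Let $c_0\in(0,1/4]$ be a small absolute constant, chosen in Appendix C.3.

**Assumption 3.1.**

- (i) The losses $\ell_u,\ell_r:\mathbb R^d\to\mathbb R$ are convex with $G$-Lipschitz gradients.
- (ii) $\|\nabla\ell_u(\theta_0)\|\le GR$.
- (iii) The model is well trained: $\ell_r(\theta_0)\le\inf\ell_r+c_0\delta$.

The benchmark is
$$\ell_u^*=\min\{\ell_u(\theta):\ \|\theta-\theta_0\|\le R,\ \ \ell_r(\theta)\le\ell_r(\theta_0)+c_0\delta\}.$$

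An algorithm knows $G,R,\delta,\eta$ and $d$. It visits points $\theta_0,\dots,\theta_T$ and observes the values and gradients of both losses at each of them. It has no other access to the losses, but may use any amount of memory, computation and randomness. We consider two ways of keeping the account, indexed by $p$.

- **Announced tolerances ($p=1$).** The algorithm chooses $\delta_t\ge0$ together with $\theta_{t+1}$. Schedules fixed in advance are a special case.
- **Realized tolerances ($p=1/2$).** We set $\delta_t=(\ell_r(\theta_{t+1})-\ell_r(\theta_t))_+$ after the step.

A run *succeeds* if (1) holds at every step, $\sum_t\delta_t\le\delta$, and $\ell_u(\theta_T)\le\ell_u^*+\eta$.

Replacing each loss by $\ell(\theta_0+R\theta)/(GR^2)$ reduces to $G=R=1$ and $\theta_0=0$. We use this normalization in all constructions and proofs.

### 3.2 Hidden Walls

Split the coordinates into $k+1$ blocks of size $D$. Choose a uniformly random coordinate $I_j$ in block $j$, and write $v_j$ for that coordinate of $\theta$. Let $r=(k+1)^{-1/2}$, and draw $\xi_1,\dots,\xi_k$ uniformly from $[r/4,r/2]$. All these choices are independent. For $0<\rho\le r/8$ and $\gamma_j=4^{-j-1}r$, define
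$$
\begin{aligned}
\ell_r(\theta)&=\tfrac1{16}\sum_{j=1}^k(v_j-v_{j+1}-\xi_j-\rho)_+^2+\tfrac14(\|\theta\|-1)_+^2,\\
\ell_u&=\mathcal M\phi,\qquad \phi(\theta)=\max_{1\le j\le k}\gamma_j(r-v_j)_+ .
\end{aligned}\tag{2}
$$
Here $\mathcal M\phi(\theta)=\min_y\{\phi(y)+\frac12\|y-\theta\|^2\}$ is the Moreau envelope. We call the terms of the sum *walls* and the terms of the maximum *pieces*.

The intuition is as follows. The pieces force the algorithm to travel a distance of order $k^{-1/2}$ in each of $k\approx\log(1/\eta)$ directions, one after another. Each direction contains a wall at a random position, and hitting it with a step of length $s$ costs about $s^2$. With realized tolerances, this price is paid once per direction. With announced tolerances, it is paid at every step, since any step might be the one that hits.

### 3.3 Accelerated Clipped Surgery

Put $\sigma=2c_0\delta$. The algorithm runs in phases and doubles the weight $\mu$ of the unlearning loss from one phase to the next. A phase has a parameter $\tau$, with $\beta=1-\tau$, and starts with $x_0=z_0$ equal to the current model.

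Iteration $t$ visits $y_t=\beta x_t+\tau z_t$ and reads $g_t=\nabla\ell_r(y_t)$ and $h_t=\nabla\ell_u(y_t)$. Let
$$l_t(z)=\ell_r(y_t)-\ell_r(x_0)+\langle g_t,z-y_t\rangle$$
be the linearized change of the retaining loss since the phase began. The update is
$$
\begin{aligned}
\tilde z_t&=\beta z_t-\tfrac\tau\sigma\mu h_t,&
\lambda_t&=\operatorname{clip}_{[1,4]}\Big(\tfrac{\sigma\, l_t(\tilde z_t)}{\tau\|g_t\|^2}\Big),\\
z_{t+1}&=\tilde z_t-\tfrac\tau\sigma\lambda_tg_t,&
x_{t+1}&=\beta x_t+\tau z_{t+1},
\end{aligned}\tag{3}
$$
with $\lambda_t=1$ if $g_t=0$.

This is gradient surgery applied to the momentum sequence $z_t$. Whenever the clipping allows it, the surgery cancels the predicted change of $\ell_r$ in *either* direction. Resisting decreases matters, because utility that is gained now and lost again later uses up budget. Appendix B gives the parameters and the output rule.

### 3.4 Theoretical Analysis

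Let $0<\eta\le2^{-8}GR^2$ and $0<\delta\le GR^2/4$, and define
$$\mathcal T_p=\Big(\frac{GR^2}{\delta}\Big)^{p}\log\frac{GR^2}{\eta}+\sqrt{\frac{GR^2}{\eta}}.$$
Our first result limits what any algorithm can do.

**Theorem 3.2 (Lower Bound).** *Let $p\in\{1,1/2\}$. Suppose that a randomized $T$-step algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumption 3.1, in every dimension. Then $T=\Omega(\mathcal T_p)$. This holds even if $\theta_0$ minimizes $\ell_r$ and both losses attain the known minimum value $0$ at a common point within distance $R$.*

On these hard instances, Nesterov's method applied to $\ell_u+\ell_r$ makes both final losses $O(GR^2/T^2)$. The additional difficulty thus comes from the constraint on the trajectory. Our second result shows that the bound is attained.

**Theorem 3.3 (Upper Bound).** *Let $p\in\{1,1/2\}$. Under Assumption 3.1, Algorithm 1 succeeds within $O(\mathcal T_p)$ steps. It is deterministic and needs neither $\ell_u^*$ nor $\inf\ell_r$.*

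Both theorems hide only absolute constants. Solving for $\eta$ and $\delta$ gives the optimal rates.

**Corollary 3.4 (Optimal Rates).** *Under Assumption 3.1, with $G=R=1$ and $T\to\infty$, the optimal dimension-free guarantees are as follows.*

| | Announced | Realized |
|---|---|---|
| Error for a fixed budget | $\Theta(1/T^2)$ | $\Theta(1/T^2)$ |
| Budget needed for error $1/T$ | $\Theta(\log T/T)$ | $\Theta(\log^2T/T^2)$ |
| Smallest attainable $\eta=\delta$ | $\Theta(\log T/T)$ | $\Theta(\log^2T/T^2)$ |

*A constant multiple of the budget in the second row already gives error $O(1/T^2)$.*

**Remark 3.5.** Theorem 3.2 also covers methods that use one backward pass per step, since they see less information. Algorithm 1 needs two gradients at each point, and staying at a point for a second pass uses no budget. The complexity measured in backward passes is therefore also $\Theta(\mathcal T_p)$.

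Finally, we ask whether the starting model has to be well trained.

**Proposition 3.6 (Necessity of Pre-training).** *Let $\delta\le GR^2/128$ and $\eta\le GR^2/16$. Weaken Assumption 3.1(iii) to $\ell_r(\theta_0)\le\inf\ell_r+4\delta$. There are two one-dimensional instances such that every algorithm, with any number of steps and either account, succeeds with probability at most $1/2$ on one of them.*

The proofs are in Appendix C.

## 4 Conclusion

For smooth convex losses and a well-trained model, we have determined the dimension-free complexity of unlearning under a tolerance budget, up to constant factors. The $O(1/T)$ rate can be improved to $O(1/T^2)$ and no further. The ratio $GR^2/\delta$ acts as a condition number. It enters linearly when tolerances are promised before each step, and through its square root when only actual increases are charged.

## References

[1] S. Zhou, T. Yu, Z. Zhang, H. Chang, X. Zhou, D. Wu, H. Zhao. Efficient utility-preserving machine unlearning with implicit gradient surgery. NeurIPS, 2025. arXiv:2510.22124.

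[2] H. Zhang, L. Chen, J. Xu, J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530.

[3] J. Cao, R. Jiang, E. Yazdandoost Hamedani, A. Mokhtari. An accelerated gradient method for convex smooth simple bilevel optimization. arXiv:2402.08097.

[4] G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. Math. Program., 2015.

[5] Y. Nesterov. *Lectures on Convex Optimization*. Springer, 2018.

[6] A. Beck, M. Teboulle. Fast gradient-based algorithms for constrained total variation image denoising and deblurring problems. IEEE Trans. Image Process., 2009.

[7] X. Gao, S. Martínez. Accelerated safe gradient flow. arXiv:2610.02433.

[8] G. Kornowski, O. Shamir. Open problem: Anytime convergence rate of gradient descent. COLT, 2024.

[9] A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

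[10] C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity, 2015.

[11] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[12] C. Gupta, S. Balakrishnan, A. Ramdas. Path length bounds for gradient descent and flow. JMLR, 2021.

[13] S. Adly, H. Attouch. Finite convergence of proximal-gradient inertial algorithms combining dry friction with Hessian-driven damping. SIAM J. Optim., 2020.

[14] M. Krasnosel'skii, A. Pokrovskii. *Systems with Hysteresis*. Springer, 1989.

[15] S. Bubeck, B. Klartag, Y. T. Lee, Y. Li, M. Sellke. Chasing nested convex bodies nearly optimally. SODA, 2020.

## Appendix A: Related Work

**Unlearning and Simple Bilevel Optimization.** The constraint (1) and the use of surgery with a clipped multiplier come from [1]. The closest complexity result is that of Zhang et al. [2], who constrain only the output. They prove $\Omega(\eta^{-1/2}+\delta^{-1/2})$ for zero-respecting algorithms and match it up to logarithms. For $\delta\le\eta$, Theorem 3.2 exceeds their lower bound by a factor $\log(1/\eta)$ with realized tolerances, and by $\delta^{-1/2}\log(1/\eta)$ with announced ones.

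Cao et al. [3] project a momentum sequence onto a linearized constraint, and Lan's level methods [4] use a related step. Update (3) combines this idea with Nesterov's scheme [5]. These works do not bound the accumulated increase of the constrained loss.

**Monotone and Safe Acceleration.** Monotone FISTA [6] keeps its accepted iterates monotone but is not charged for rejected trial points. Accelerated safe gradient flow [7] concerns feasibility along a continuous trajectory. Kornowski and Shamir [8] show that long gradient steps overshoot on a Huber function. Our walls use the same local effect, placed in a second loss and hidden from arbitrary algorithms.

**Techniques.** Sequentially revealed pieces, local smoothing and random hidden directions are standard lower-bound tools [9, 10, 11]. The term $\eta^{-1/2}$ in Theorem 3.2 is classical, and we prove it only for completeness. Geometrically separated scales were used to force long gradient paths in [12]. The kinked penalty behind (3) is a form of dry friction, studied for inertial methods in [13]. Lemmas C.4 and C.5 draw on the play operator of hysteresis theory [14] and on the averaging idea behind Steiner-point chasing [15].

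## Appendix B: Algorithmic Details

The *certificate* of a step from $\theta$ to $\theta'$ is
$$\big(\langle\nabla\ell_r(\theta),\theta'-\theta\rangle\big)_++\tfrac12\|\theta'-\theta\|^2.$$
It is known before the step and bounds the increase of $\ell_r$. When $p=1$, it is the tolerance announced for every step except the last.

The algorithm also records *candidates*, each with upper estimates of both losses. Every visited point is a candidate, with its observed losses as estimates. Every computed $x_{t+1}$ is a candidate, with estimates
$$\ell(y_t)+\langle\nabla\ell(y_t),x_{t+1}-y_t\rangle+\tfrac12\|x_{t+1}-y_t\|^2,\qquad \ell\in\{\ell_u,\ell_r\}.$$
A candidate is *eligible* if its estimate of $\ell_r$ is at most $\ell_r(\theta_0)+\delta/4$.

**Algorithm 1 (Accelerated Clipped Surgery).**

1. For $j=1,\dots,\lceil\log_2(18/\eta)\rceil$, run the following phase.
   - Set $\mu=2^{j-1}\sigma$ and $\tau=\frac12\sqrt{\sigma/(4+\mu)}$. If $p=1$, replace $\tau$ by $\min\{\tau,\sigma\}$.
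   - Set $N=\lceil4/\tau\rceil$, and let $x_0=z_0$ be the current model.
   - For $t=0,\dots,N-1$, visit $y_t$ and apply (3).
   - Visit $x_N$.
2. *Guard.* Abandon the phases if the tolerances used so far plus the certificate of the next step exceed $\delta/2$.
3. Move to the eligible candidate with the smallest estimate of $\ell_u$. If $p=1$, announce $\delta/2$ for this step.

Since $y_0=x_0$, a phase takes $N$ steps. By Assumption 3.1(iii), the last step raises $\ell_r$ by at most $\delta/4+c_0\delta\le\delta/2$. Hence (1) and the budget hold by construction.

## Appendix C: Missing Proofs

### C.1 Standard Facts

If $\varphi$ is convex and $H$-smooth, then
$$0\le\varphi(y)-\varphi(x)-\langle\nabla\varphi(x),y-x\rangle\le\tfrac H2\|y-x\|^2,\qquad\|\nabla\varphi(x)\|^2\le2H(\varphi(x)-\inf\varphi).$$

If $\phi$ is convex and $\gamma$-Lipschitz, then $\mathcal M\phi$ is convex, $1$-smooth and $\gamma$-Lipschitz. The minimizer defining $\mathcal M\phi(\theta)$ lies within distance $\gamma$ of $\theta$. Hence the value and gradient of $\mathcal M\phi$ at $\theta$ depend only on $\phi$ in the ball of radius $2\gamma$ around $\theta$. Moreover, $\mathcal M\phi(\theta)$ is at least the minimum of $\phi$ on that ball.

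### C.2 Proof of Theorem 3.2

We bound the success probability on a random instance, so we may fix the coins of the algorithm. The plan is to replace the run by an idealized one that learns one direction at a time, and then to show that a direction is rarely crossed both quickly and cheaply.

Let $k=\lfloor\log_8(1/(16\eta))\rfloor\ge1$, and suppose for now that $(k+1)\delta\le2^{-20}$. Put
$$n=\lfloor(2^{20}\delta)^{-p}\rfloor\ge1,\qquad\rho=\frac r{128n},\qquad a=\frac{8\delta}k.$$

The instance (2) satisfies Assumption 3.1. The sum of the walls and the radial term are each convex and $\frac12$-smooth. Also, $\ell_u$ is $\gamma_1$-Lipschitz with $\gamma_1=r/16$. Both losses are nonnegative, $\ell_r(0)=0$, and both vanish at the unit vector with $v_1=\dots=v_{k+1}=r$. Thus $\ell_u^*=0$.

**The idealized run.** Let $\ell_r^j$ be $\ell_r$ with the walls $j,\dots,k$ removed. Let $\ell_u^j$ be the envelope of the maximum of the first $j$ pieces. These functions depend only on $I_1,\dots,I_j$ and $\xi_1,\dots,\xi_{j-1}$.

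The point $\theta_0$ is in stage $1$. A step taken from a point in stage $j$ is a *step of stage $j$*. The new point is in stage $j+1$ if it has $v_j>\xi_j$, and in stage $j$ otherwise. At a point in stage $j$, the oracle answers with $\ell_u^j$ and $\ell_r^j$. The run ends after $T$ steps or on reaching stage $k+1$, where the retaining loss is $\ell_r^{k+1}=\ell_r$.

Let $\mathcal G$ be the following event: for every $j$, each point of norm at most $2$ reached by a step of stage $j$ has $|v_i|\le\rho$ for all $i>j$.

**Lemma C.1.** *For large $D$, we have $\Pr(\mathcal G)\ge0.99$. If $\mathcal G$ holds and the real run succeeds, then the idealized run reaches stage $k+1$ and agrees with the real run until then.*

*Proof.* The points reached by steps of stages below $i$ do not depend on $I_i$. A vector of norm at most $2$ has at most $4/\rho^2$ coordinates exceeding $\rho$ in absolute value. Hence $\Pr(\mathcal G^c)\le4(k+1)T/(\rho^2D)$, which proves the first claim.

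A successful run keeps $\ell_r\le\delta\le1/4$, so all its points have norm at most $2$. Suppose that the two runs have agreed up to the choice of a point in stage $j\le k$. On $\mathcal G$, this point has $v_j\le\xi_j$ and $|v_i|\le\rho$ for $i>j$. The walls $j,\dots,k$ therefore vanish there, together with their gradients.

Within distance $2\gamma_1=r/8$ of the point, piece $j$ is at least $\frac38\gamma_jr$. Each later piece is at most $\frac14\gamma_j\cdot\frac54r<\frac38\gamma_jr$. So the two oracles give the same answer, and the agreement continues. At such a point we also have
$$\ell_u\ge\tfrac38\gamma_kr=\frac{3\cdot4^{-k}}{32(k+1)}\ge\tfrac3{32}8^{-k}>\eta.$$
A successful run must therefore reach stage $k+1$. ∎

Call a stage of the idealized run *lucky* if all of the following hold.

- It is completed in at most $n$ steps, each satisfying (1).
- The retaining loss is at most $\delta$ at both ends of each of these steps.
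- Their tolerances sum to at most $a$.
- Their decreases of the retaining loss sum to at most $a$.

**Lemma C.2.** *For each $j\le k$, the probability that $\mathcal G$ holds and stage $j$ is lucky is at most $1/4$.*

*Proof.* Condition on $I_1,\dots,I_j$ and $\xi_1,\dots,\xi_{j-1}$. These determine whether stage $j$ is reached and, if so, its first point $w_0$. They also determine the points $w_1,w_2,\dots$ that the algorithm would visit if the answers kept coming from $\ell_u^j$ and $\ell_r^j$.

Let $\Delta_i=(\ell_r^j(w_{i-1})-\ell_r^j(w_i))_+$. If $p=1$, let $b_i$ be the tolerance announced for the step to $w_i$. If $p=1/2$, let $b_i=a$. Let $m\le n$ be the largest index for which $w_m$ exists and
$$\sum_{i<m}\Delta_i\le a,\qquad\ell_r^j(w_{m-1})\le\delta,\qquad\text{and, if }p=1,\quad\sum_{i\le m}b_i\le a.$$
If there is no such index, the stage cannot be lucky.

Suppose that $\mathcal G$ holds and that the stage is lucky and ends at $w_i$. Then $i\le m$. Since $\|w_i\|\le2$, we have $|v_{j+1}(w_i)|\le\rho$. Hence
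$$b_i\ge\ell_r^{j+1}(w_i)-\ell_r^j(w_{i-1})\ge\tfrac1{16}\big(v_j(w_i)-\xi_j-2\rho\big)_+^2-\Delta_i.$$
It follows that
$$0<v_j(w_i)-\xi_j\le2\rho+4\sqrt{b_i}+4\sqrt{\Delta_i}.$$
Thus $\xi_j$ lies in a union of $m$ intervals that are fixed by the conditioning.

Put $\nu=n^{1/(2p)}\le2^{-10}\delta^{-1/2}$. By Cauchy–Schwarz and $\Delta_m\le\delta$, for either value of $p$,
$$\sum_{i\le m}\sqrt{b_i}\le\nu\sqrt a,\qquad\sum_{i\le m}\sqrt{\Delta_i}\le\nu\sqrt a+\sqrt\delta.$$
The density of $\xi_j$ is $4/r$. We also have $\sqrt a/r\le4\sqrt\delta$ and $\sqrt\delta/r\le2^{-10}$. The probability is therefore at most
$$\frac4r\big(2n\rho+8\nu\sqrt a+4\sqrt\delta\big)\le\frac1{16}+\frac18+\frac1{64}<\frac14.\qquad∎$$

**The budget term.** Suppose that $T\le kn/4$, that $\mathcal G$ holds, and that the real run succeeds. Its tolerances sum to at most $\delta$. So do its decreases of $\ell_r$, because $\ell_r\ge0=\ell_r(\theta_0)$.

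Thus at most $k/8$ stages have tolerances summing to more than $a$, and at most $k/8$ have decreases summing to more than $a$. At most $k/4$ stages take more than $n$ steps. By Lemma C.1, at least $k/2$ stages are lucky.

By Lemma C.2 and Markov's inequality, this happens with probability at most $1/2$. The success probability is then at most $0.51$, a contradiction. Hence
$$T>kn/4=\Omega\big(\delta^{-p}\log(1/\eta)\big)\qquad\text{whenever }(k+1)\delta\le2^{-20}.$$

**The accuracy term.** Now let $\delta\le1/4$ be arbitrary. Use $K=T+1$ blocks, $r=K^{-1/2}$ and $\gamma=\rho=r/(16K)$. Take
$$\ell_r=\tfrac14(\|\theta\|-1)_+^2,\qquad\ell_u=\mathcal M\phi,\qquad\phi=\gamma\max_{j\le K}\Big(r-\frac{jr}{2K}-v_j\Big)_+.$$
Both losses vanish at the unit vector with all $v_j=r$, and Assumption 3.1 holds.

In the idealized run, answer at $\theta_t$ using the first $t+1$ pieces. As in Lemma C.1, with probability at least $0.99$, every $\theta_t$ of norm at most $2$ has $|v_i|\le\rho$ for all $i>t$. Within distance $2\gamma$ of such a point, piece $t+1$ dominates the later pieces, since $r/(2K)>6\gamma$.

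On this event, a successful real run coincides with the idealized run and has
$$\ell_u(\theta_T)\ge\gamma(r/2-3\gamma)\ge\frac1{64K^2}.$$
Therefore $T+1\ge1/(8\sqrt\eta)$, and so $T\ge1/(16\sqrt\eta)$.

Finally, if $(k+1)\delta>2^{-20}$, then $\delta^{-p}\log(1/\eta)=O(\log^2(1/\eta))=O(\eta^{-1/2})$. In that case the accuracy term alone gives the theorem. ∎

### C.3 Proof of Theorem 3.3

We first bound the tolerances of one phase by its initial optimality gap and its net change of retaining loss. We then show that these quantities sum to $O(\sigma)$ over all phases. All implicit constants are absolute and independent of $c_0$.

Let $\theta^*$ attain $\ell_u^*$. Put $f=\ell_r-\inf\ell_r$ and $u=\ell_u-\ell_u^*$. Then
$$f\ge0,\qquad f(0),f(\theta^*)\le\sigma\le1,\qquad u(\theta^*)=0,\qquad u(0)\le1,\qquad\|\theta^*\|\le1.$$

Let $\psi(s)=\max\{s,4s\}$. This function is increasing, subadditive and positively homogeneous. For a phase with weight $\mu$ and starting point $x_0$, put $c=f(x_0)$ and $\bar f=f-c$, and define
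$$w=\mu u+\tfrac\sigma2\|\cdot\|^2,\qquad w^+=\mu u_++\tfrac\sigma2\|\cdot\|^2,\qquad F=\psi(\bar f)+w^+.$$
The function $F$ is $\sigma$-strongly convex. Let $x^*$ be its minimizer, $F^*=F(x^*)$ and $\Gamma=F(x_0)-F^*$.

For $\lambda\ge0$, let $V(\lambda)=\min_x\{\lambda f(x)+w^+(x)\}$. This function is concave and nondecreasing. Since $\psi(s)=\max_{\lambda\in[1,4]}\lambda s$, the minimax theorem gives $\lambda^*\in[1,4]$ with
$$F^*=\min_x\{\lambda^*\bar f(x)+w^+(x)\}=V(\lambda^*)-\lambda^*c.\tag{4}$$

The parameters of every phase satisfy $\tau\le1/4$, $(4+\mu)\tau^2\le\sigma/4$ and $N\tau\le5$. They also satisfy $\beta^N\le e^{-4}$ and $\beta^{N-1}\ge e^{-8}$.

**Lemma C.3 (One Phase).** *Let $0\le n\le N$. Suppose that $u(x_0)\ge0$ and that the estimates of $u$ at $x_1,\dots,x_n$ are nonnegative. Put $K=\Gamma+|\bar f(x_n)|$.*

*(a) We have $F(x_n)-F^*\le2\beta^n\Gamma$. The points $x_t,y_t,z_t$ with $t\le n$ lie within distance $2\sqrt{\Gamma/\sigma}$ of $x^*$.*

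*(b) Each of the first $n$ steps has length $O(\tau\sqrt{\Gamma/\sigma})$ and certificate $O(K)$. Their tolerances sum to $O(K)$.*

*Proof.* Write $\zeta_t=z_t-z_{t+1}$ and $m_t=\tau l_t(z_{t+1})$, and note that $x_{t+1}=y_t-\tau\zeta_t$. All sums run over $0\le t<n$. For $n=0$, part (a) follows from strong convexity and part (b) is empty, so assume $n\ge1$.

*Step 1: contraction.* Let
$$W_t(z)=\mu\big(u(y_t)+\langle h_t,z-y_t\rangle\big)+\tfrac\sigma2\|z\|^2\le w^+(z).$$
If $g_t\ne0$, the clipping in (3) makes $\lambda_t$ a subgradient of $\psi$ at $l_t(z_{t+1})$. If $g_t=0$, then $l_t$ is constant. In both cases $z_{t+1}$ minimizes the $\sigma$-strongly convex function
$$\tau\psi(l_t(z))+\tau W_t(z)+\tfrac{\sigma\beta}2\|z-z_t\|^2.$$
Comparing with $z=x^*$ and using $l_t\le\bar f$ gives
$$\psi(m_t)+\tau W_t(z_{t+1})\le\tau F^*+\tfrac{\sigma\beta}2\|z_t-x^*\|^2-\tfrac\sigma2\|z_{t+1}-x^*\|^2-\tfrac\sigma4\|\zeta_t\|^2.\tag{5}$$

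The estimate of $u$ at $x_{t+1}$ is at least $u_+(x_{t+1})$. By convexity of $W_t$,
$$w^+(x_{t+1})\le\beta w^+(x_t)+\tau W_t(z_{t+1})+\tfrac\mu2\tau^2\|\zeta_t\|^2.\tag{6}$$
Put $B_t=\beta(\bar f-l_t)(x_t)\ge0$ and $C_t=(\bar f-l_t)(x_{t+1})\in[0,\frac12\tau^2\|\zeta_t\|^2]$. Since $l_t$ is affine,
$$\bar f(x_{t+1})=\beta\bar f(x_t)+m_t-B_t+C_t.\tag{7}$$

Let $E_t=F(x_t)-F^*+\frac\sigma2\|z_t-x^*\|^2$. By (7),
$$\psi(\bar f(x_{t+1}))\le\beta\psi(\bar f(x_t))+\psi(m_t)+4C_t.$$
Adding (5) and (6), and using $(4+\mu)\tau^2\le\sigma/4$, gives $E_{t+1}\le\beta E_t$. Strong convexity gives $E_0\le2\Gamma$. Since $x_t$ and $y_t$ are convex combinations of $z_0,\dots,z_t$, part (a) follows.

*Step 2: the sum of the $|m_t|$.* Define $E_t'$ like $E_t$, with $\lambda^*\bar f$ in place of $\psi(\bar f)$. Then $E_t'\ge0$ by (4), and $E_0'=E_0$. Adding (5), (6) and $\lambda^*$ times (7) gives
$$E_{t+1}'\le\beta E_t'-\big(\psi(m_t)-\lambda^*m_t\big)-B_t-\tfrac\sigma8\|\zeta_t\|^2.$$
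Therefore
$$\sum_t\Big[(4-\lambda^*)(m_t)_++(\lambda^*-1)(-m_t)_++B_t+\tfrac\sigma8\|\zeta_t\|^2\Big]\le2\Gamma.\tag{8}$$
In particular, $\sum_tC_t=O(\Gamma)$. One of the first two coefficients in (8) is at least $3/2$, so one of $\sum_t(m_t)_+$ and $\sum_t(-m_t)_+$ is $O(\Gamma)$.

Unrolling (7) from $\bar f(x_0)=0$ gives
$$\Big|\sum_t\beta^{n-1-t}m_t\Big|\le|\bar f(x_n)|+O(\Gamma).$$
The weights lie in $[e^{-8},1]$, so the other sum is $O(K)$. Using (7) again, we obtain
$$\sum_t|m_t|=O(K),\qquad |l_t(x_{t+1})|\le|\bar f(x_{t+1})|+C_t=O(K).\tag{9}$$

*Step 3: first-order increases.* Let $\varphi$ be convex and $H$-smooth, and let $A_t$ be its tangent function at $y_t$. For $t\ge1$, the affine function $A=A_t-A_{t-1}$ satisfies $\tau A(z_t)=A(y_t)-\beta A(x_t)$. Also,
$$A(x_t)\le(\varphi-A_{t-1})(x_t)\le\tfrac H2\tau^2\|\zeta_{t-1}\|^2.$$
Hence
$$\tau A_t(z_t)\ge\tau A_{t-1}(z_t)+(\varphi-A_{t-1})(y_t)-\tfrac H2\tau^2\|\zeta_{t-1}\|^2.\tag{10}$$

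Put $q_t=\tau\langle g_t,\zeta_t\rangle=\tau l_t(z_t)-m_t$. For $t\ge1$, define
$$D_t=(\bar f-l_{t-1})(y_t)\ge0,\qquad e_t=|m_{t-1}|+|m_t|+\tfrac12\tau^2\|\zeta_{t-1}\|^2,$$
and let $D_0=0$ and $e_0=|m_0|$. Applying (10) to $\bar f$, and using $l_0(z_0)=0$, gives
$$q_t\ge D_t-e_t,\qquad\sum_te_t=O(K).\tag{11}$$

The step leaving $y_t$ goes to $y_{t+1}$, or to $x_N$ if $t=N-1$. Its first-order change of the retaining loss is, respectively,
$$m_t-q_t-\tau l_t(x_{t+1})\qquad\text{or}\qquad-q_t.$$
By (9), (11) and $N\tau\le5$, the positive parts of these changes sum to $O(K)$.

The displacement is $\tau(z_{t+1}-x_{t+1})-\tau\zeta_t$ or $-\tau\zeta_t$. By part (a), its squared length is $O(\tau^2\Gamma/\sigma)=O(\Gamma)$. Every certificate is therefore $O(K)$.

If $p=1$, then $\tau\le\sigma$, so the squared lengths sum to $O(\tau\Gamma/\sigma)=O(\Gamma)$. This proves (b) for announced tolerances.

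*Step 4: realized curvature.* The realized increase from $y_{t-1}$ to $y_t$ is the first-order change plus $D_t$. The $n$-th step is covered by its certificate. It remains to show that $\sum_tD_t=O(K)$.

By (3),
$$\tau\big(\lambda_tg_t+\nabla w(y_t)\big)=\sigma\zeta_t+\sigma\tau(y_t-z_t).$$
Take the inner product with $\zeta_t$ and sum over $t$. By (8) and part (a),
$$\sum_t\lambda_tq_t+\sum_t\tau\langle\nabla w(y_t),\zeta_t\rangle\le\sum_t\big(2\sigma\|\zeta_t\|^2+\sigma\tau^2\|y_t-z_t\|^2\big)=O(\Gamma).\tag{12}$$
By (11) and $\lambda_t\in[1,4]$, the first sum is at least $\sum_tD_t-O(K)$.

For the second sum, apply (10) to $\varphi=w$, with $H=\mu+\sigma$. The terms telescope:
$$\sum_t\tau\big(A_t(z_t)-A_t(z_{t+1})\big)\ge\tau A_0(z_0)-\tau A_{n-1}(z_n)-O(\Gamma).$$
Since $u(x_0)\ge0$, we have $A_0(z_0)=w(x_0)=F(x_0)\ge F^*$. Since $A_{n-1}\le W_{n-1}$, inequality (5) and part (a) give
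$$\tau A_{n-1}(z_n)\le\tau F^*+2\Gamma+|m_{n-1}|.$$
The second sum in (12) is thus at least $-O(K)$. Hence $\sum_tD_t=O(K)$. ∎

A bound of $O(\sigma)$ for each phase would lose a logarithmic factor in the budget. To avoid this loss, we show that the retaining loss essentially moves only toward a reference level, and that this level has small total variation across phases.

**Lemma C.4 (Reference Level).** *Let $s=V(3)-V(2)$. For every $x$,*
$$|f(x)-c|+|f(x)-s|\le|c-s|+2\big(F(x)-F^*\big).$$

*Proof.* Put $d=f(x)-c$ and $\omega=F(x)-F^*$. For every $\lambda\ge0$ we have $w^+(x)\ge V(\lambda)-\lambda f(x)$. Combining this with (4) and $\psi(d)\ge\lambda^*d$ gives
$$\omega\ge\psi(d)-\lambda^*d,\qquad\omega\ge(\lambda^*-\lambda)f(x)-\big(V(\lambda^*)-V(\lambda)\big).$$

Suppose that $d\ge0$. If $\lambda^*\le3$, the first inequality gives $d\le\omega$. If $\lambda^*>3$, the second inequality with $\lambda=2$ and the concavity of $V$ give
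$$f(x)\le\frac{V(\lambda^*)-V(2)}{\lambda^*-2}+\omega\le s+\omega.$$

Suppose that $d<0$. If $\lambda^*\ge2$, the first inequality gives $|d|\le\omega$. If $\lambda^*<2$, the second inequality with $\lambda=3$ gives
$$f(x)\ge\frac{V(3)-V(\lambda^*)}{3-\lambda^*}-\omega\ge s-\omega.$$

In every case, $f(x)$ lies within distance $\omega$ of the interval with endpoints $c$ and $s$. The claim follows. ∎

From now on, we consider the run without the guard and index the objects of phase $j$ by $j$. Let $\theta^j$ be the last point of phase $j$, with $\theta^0=0$. Put
$$f_j=f(\theta^j),\qquad u_j=u(\theta^j),\qquad r_j=\tfrac\sigma2\|\theta^j\|^2,\qquad d_j=f_j-f_{j-1}.$$
Call a candidate *good* if its estimate of $u$ is at most $\eta$.

**Lemma C.5 (All Phases).** *Let $J\ge1$, and suppose that no candidate is good up to and including the visit to $\theta^J$. Then*
$$\sum_{j\le J}\Gamma_j\le93\sigma,\qquad\sum_{j\le J}|d_j|\le18\sigma,\qquad\mu_Ju_J+r_J\le9\sigma.$$

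*Proof.* Let $\vartheta=1/24>2e^{-4}$ and $S=\sum_{j\le J}\Gamma_j$. All of $u_0,\dots,u_J$ are positive, and Lemma C.3(a) gives
$$F_j(\theta^j)\le F_j^*+\vartheta\Gamma_j.\tag{13}$$

The value $V_j(\lambda)$ is nondecreasing in $j$. Evaluating at $\theta^*$ shows that $0\le V_j(\lambda)\le(\lambda+\frac12)\sigma$. Hence $0\le s_j\le3.5\sigma$ and $\sum_j|s_{j+1}-s_j|\le6\sigma$. Lemma C.4 and (13) give
$$|d_j|\le|f_{j-1}-s_j|-|f_j-s_j|+2\vartheta\Gamma_j.$$
Summing over $j$, we obtain
$$\sum_{j\le J}|d_j|\le|f_0-s_1|+6\sigma+2\vartheta S\le10\sigma+2\vartheta S.\tag{14}$$

Next, (13) implies
$$(1-\vartheta)\Gamma_j\le F_j(\theta^{j-1})-F_j(\theta^j)=\mu_j(u_{j-1}-u_j)+r_{j-1}-r_j-\psi(d_j).$$
For $j\ge2$, it also implies $F_{j-1}(\theta^{j-1})\le F_{j-1}(\theta^j)+\vartheta\Gamma_{j-1}$. By subadditivity of $\psi$, this gives
$$\mu_{j-1}(u_{j-1}-u_j)\le\psi(d_j)+r_j-r_{j-1}+\vartheta\Gamma_{j-1}.$$
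Since $\mu_j=2\mu_{j-1}$, the last two displays combine to
$$(1-\vartheta)\Gamma_j\le\psi(d_j)+r_j-r_{j-1}+2\vartheta\Gamma_{j-1}.$$
We always have $F_j\ge-f_{j-1}$, so $\Gamma_1\le\sigma u(0)+f_0\le2\sigma$. Summing over $j$ gives
$$(1-3\vartheta)S\le2\sigma+4\sum_{j\le J}|d_j|+r_J.\tag{15}$$

Finally, compare $\theta^J$ with $\theta^*$ in (13). Since $\psi(f(\theta^*)-f_{J-1})\le\psi(d_J)+4\sigma$, we get
$$\mu_Ju_J+r_J\le4.5\sigma+\vartheta S.\tag{16}$$
Substituting (14) and (16) into (15) gives $(1-12\vartheta)S\le46.5\sigma$, that is, $S\le93\sigma$. The other two claims follow from (14) and (16). ∎

**Proof of Theorem 3.3.** The constraints hold by construction, so we have to check the number of steps and the accuracy.

*Number of steps.* Phase $j$ has $O(\sigma^{-p}+2^{j/2})$ steps. The total is $O(\delta^{-p}\log(1/\eta)+\eta^{-1/2})$, where the constant now depends on the fixed value of $c_0$.

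*A good candidate appears.* If none has appeared by the end of phase $J$, Lemma C.5 gives $2^{J-1}\eta<9$. This is false for $J=\lceil\log_2(18/\eta)\rceil$. If $\theta_0$ is good, the output is accurate, since $\theta_0$ is eligible. Otherwise, let the first good candidate appear in phase $J+1$, where $J\ge0$. Let $x_1,\dots,x_n$ be the computed candidates of this phase that precede it. Exactly $n$ steps of the phase have then been taken.

*The tolerances used until then are small.* By Lemmas C.3 and C.5, the first $J$ phases use $O(\sigma)$ in total. For $J\ge1$,
$$\Gamma_{J+1}\le2\mu_Ju_J+r_J+f_J=O(\sigma),$$
and for $J=0$ we have $\Gamma_1\le2\sigma$. Lemmas C.4 and C.3(a) give
$$|f(x_n)-f_J|\le|f_J-s_{J+1}|+4\Gamma_{J+1}=O(\sigma).$$
So Lemma C.3 applies to the last phase with $K=O(\sigma)$. Up to the first good candidate, the tolerances therefore sum to $O(\sigma)$, and every certificate is $O(\sigma)$.

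It follows that every point visited so far has $f=O(\sigma)$ and $\|\nabla f\|=O(\sqrt\sigma)$. Every phase so far starts at a point of norm $O(1)$, by Lemma C.5. Hence all momentum points up to $z_n$ have norm $O(1)$, by Lemma C.3(a).

*The first good candidate has a small estimate of $f$.* If it is a visited point, its estimate is $O(\sigma)$, as just shown. Otherwise it is $x_{n+1}$, and we bound $\zeta_n$ through the identity
$$\zeta_t=\tau z_t+\tfrac\tau\sigma(\lambda_tg_t+\mu h_t).\tag{17}$$

We claim that $\tau\mu\|h_n\|=O(\sigma)$. At the very first iteration this holds because $\mu=\sigma$ and $\|h_0\|\le1$. Otherwise, mark the quantities of the preceding iteration with primes; it may belong to the preceding phase. We have $\|\zeta'\|=O(1)$, so (17) gives $\tau'\mu'\|h'\|=O(\sigma)$. The step between the two iterations has length $O(\tau')$, and $\tau\mu\le2\tau'\mu'$. Thus
$$\tau\mu\|h_n\|\le2\tau'\mu'\big(\|h'\|+O(\tau')\big)=O(\sigma).$$

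Now (17) gives $\|\zeta_n\|=O(1)$, so $\|x_{n+1}-y_n\|=O(\sqrt\sigma)$. The estimate of $f$ at $x_{n+1}$ is therefore $O(\sigma)$.

*Choice of $c_0$.* Recall that $\sigma=2c_0\delta$. For a sufficiently small absolute constant $c_0$, the guard does not fire before the first good candidate is recorded, and that candidate is eligible. The output then has an estimate of $u$ that is at most $\eta$. Since estimates are upper bounds, $\ell_u(\theta_T)\le\ell_u^*+\eta$. ∎

### C.4 Proof of Proposition 3.6

Let $\ell_u(\theta)=-\theta$ and $\ell_r(\theta)=64\delta\operatorname{dist}(\theta,Z)^2$. Take $Z=\{1/4\}$ in the first instance and $Z=[1/4,3/4]$ in the second. Both retaining losses are convex and $1$-smooth, with minimum $0$ and $\ell_r(0)=4\delta$.

The points $1/2$ and $1$, respectively, also have retaining loss $4\delta$. Success therefore requires $\theta_T\ge7/16$ in the first instance and $\theta_T\ge15/16$ in the second. In both cases $\ell_r(\theta_T)\ge9\delta/4$.

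The increases of $\ell_r$ sum to at most $\delta$. Hence every point of a successful run has $5\delta/4\le\ell_r\le5\delta$, and its distance from $Z$ lies strictly between $1/8$ and $5/16$.

The two instances agree on $(-\infty,1/4]$. For fixed coins, the first visited point beyond $1/4$ is thus the same in both. Success in the first instance requires this point to be below $9/16$, and success in the second requires it to be above $7/8$. The two success probabilities therefore sum to at most $1$. ∎

## Appendix D: Limitations

The results concern smooth convex losses with exact gradients, and Theorem 3.2 needs high dimension. Theorem 3.3 competes with models that spend $c_0\delta$, and we have not tried to make $c_0$ large. Theorem 3.2 applies unchanged to a benchmark that spends the whole budget, but we do not prove a matching upper bound for that benchmark. Likewise, the lower bound for announced tolerances covers schedules fixed before the run, whereas Algorithm 1 chooses each tolerance from the history.
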